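# A Short Convergence Proof for Red-Blue State Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** García, Vázquez de Parga, López and Ruiz proved that their Generalized Red-Blue Merging algorithm identifies the minimum *DFA* from a polynomial sample, under a condition on the order in which states are selected. By a separate argument, they proved that Blue-Fringe EDSM has a polynomial characteristic set. We derive both results, and convergence under an arbitrary order, from one observation that holds for every sample: until the first wrong merge, only the first word selected in each Nerode class can become red.

**Keywords:** *DFA* learning, state merging, characteristic sets.

## 1 Introduction

Identification in the limit goes back to Gold [4], who later showed that polynomially many examples suffice to recover a minimum *DFA* [5]. The *RPNI* algorithm [11] achieves this by merging states in a fixed order. When the data direct the order, an exponential sample may be needed [7]. This raised the question for *Blue-Fringe EDSM* [8], which chooses its merges by a score computed from the data.

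García, Vázquez de Parga, López and Ruiz [3] showed that Blue-Fringe EDSM has a polynomial characteristic set (their Proposition 2). They also introduced the *Generalized Red-Blue Merging* algorithm (*GRBM*) and gave a condition under which it has one too (their Proposition 3). The first proof follows the blue states and their subtrees through the whole run, and then deals with additional data. The second is an independent induction on the red and blue sets. Convergence of *GRBM* under an arbitrary order is stated without proof.

Here a single argument gives all three results. It never examines the subtrees of blue states, it covers additional data from the outset, and it makes the analysis of the merging phase of Blue-Fringe EDSM unnecessary. Besides the construction of the minimum *DFA*, we quote only Moore's bound on distinguishing words, which serves to bound the size of the samples.

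Several ingredients are not new.

- The samples are Gold's, and the two facts in Lemma 1 underlie the convergence proof of *RPNI* and its descendants (see [1,6] for recent ones).
- The map from the sample tree to the target appears in [13] as a functional simulation.
- That Blue-Fringe EDSM makes its promotions first was noticed in [3]. Comparing a learner with an idealized one, as Section 5 does, is a known technique (see for example [9]).
- Learning from all the words up to a given length is classical [12].

The role of the order is studied further in [2], whose proofs we have not been able to compare with ours. Our contribution is the argument for Proposition 1 and the reduction of the three results to it.

## 2 Definitions and Notation

Let $\Sigma$ be an alphabet of $k\ge 1$ symbols. We write $\lambda$ for the empty word and $Pr(X)$ for the set of prefixes of the words of $X$.

Fix a regular language $L$. Two words are *equivalent* if $x^{-1}L=y^{-1}L$, and $[x]$ denotes the *class* of $x$. The minimum complete *DFA* $\mathcal A$ for $L$ has the classes as states. Its initial state is $[\lambda]$, its transitions are $[x]\xrightarrow{a}[xa]$, and its final states are the classes contained in $L$. Let $n$ be the number of classes. By Moore's bound [10], for inequivalent $x$ and $y$ there is a word $w$ with $|w|<n$ such that exactly one of $xw$, $yw$ is in $L$.

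A *sample* is a finite set $D$ of words, labelled 1 or 0 according to their membership in $L$. It is *characteristic* for an algorithm if the algorithm outputs $\mathcal A$, up to isomorphism, on every sample that contains $D$.

The *prefix tree* of $D$ is the machine with states $Pr(D)\cup\{\lambda\}$, initial state $\lambda$, and transitions $x\xrightarrow{a}xa$ between its states. The words of $D$ have their labels as outputs, and the other outputs are undefined. A machine is read as an automaton by making final the states with output 1.

To *merge* two words, one identifies the states that they reach, and then keeps identifying two $a$-successors of a common state until the machine is deterministic. Identified states pool their transitions and outputs. The merge is *consistent* if no state receives both outputs, 0 and 1. We call it *correct* if the two words are equivalent, and *wrong* otherwise.

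## 3 Merging States and Gold's Sets

We say that $D$ *separates* $u$ and $v$ if, for some $w$, the words $uw$ and $vw$ are in $D$ and have different labels.

A machine, deterministic or not, is *sound* if there is a map $h$ from its states to those of $\mathcal A$ that preserves the initial state, the transitions and the defined outputs. In that case, any state reached by a word $x$ has image $[x]$. The prefix tree is sound, with $h(x)=[x]$.

**Lemma 1.** *Let $M$ be obtained from the prefix tree of $D$ by consistent merges.*

1. *If $M$ is sound, every correct merge is consistent and leaves it sound.*
2. *A merge of two words separated by $D$ is inconsistent.*

*Proof.* (1) Identifying two states with the same image under $h$ causes no clash of outputs and preserves soundness. Every identification in a correct merge is of this kind: equivalent words reach states with the same image, and two $a$-successors of one state have the same image.

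(2) Once $u$ and $v$ reach the same state of a deterministic machine, so do $uw$ and $vw$. Their state receives both outputs. ∎

**Definition 1.** A sample $D$ is *complete* for a finite set of words $S$ if $S\cap L\subseteq D$, $S\Sigma\subseteq Pr(D)$, and $D$ separates every inequivalent pair in $S\times S\Sigma$.

Any sample that contains a complete one is complete.

A *minimal set of test states* is a set $S$ with exactly one word in each class. If it is prefix closed, its words have length less than $n$. We then get a complete sample by taking $S\cup S\Sigma=\{\lambda\}\cup S\Sigma$, together with two separating words for each of the $kn(n-1)$ inequivalent pairs. With Moore's bound, this sample has

$$\text{at most } 2kn^2 \text{ words, each of length less than } 2n. \tag{1}$$

The particular sample $D_+(S)\cup D_-(S)$ that [3] builds from such an $S$ is also complete. By construction, it separates the required pairs and contains $(\{\lambda\}\cup S\Sigma)\cap L$, which includes $S\cap L$. The inclusion $S\Sigma\subseteq Pr(D)$ follows from the first property when $n\ge2$, and from the second when $L=\Sigma^*$. That construction requires $L\neq\emptyset$, while Definition 1 does not.

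## 4 Generalized Red-Blue Merging Algorithm

Algorithm 1 is *GRBM*, with each red or blue state named by its access word through the red states. The words of $R$, and the states that they reach, are *red*. A word of $R\Sigma$ is *blue* if it reaches a state that is not red.

**Algorithm 1.** GRBM($D$)

```
1: M := prefix tree of D;  R := {λ}
2: while there is a blue word do
3:    select any blue word u
4:    if u can be consistently merged with some word of R
5:       then perform any one such merge
6:       else R := R ∪ {u}                  (u is promoted)
7: end while
8: Return M
```

We count $\lambda$ as selected and promoted at the start. The set $R$ is always prefix closed. Each iteration lowers the number of non-red states, so every run ends. Since all states are reachable, at the end they are all red.

**Proposition 1.** *Let $D$ be complete for $S$. A run of GRBM on $D$ outputs a DFA isomorphic to $\mathcal A$ if either*

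- *(a) the first word selected in each class belongs to $S$, or*
- *(b) $S$ contains all the words of length less than $n$.*

*Proof.* Stop the run just before its first wrong merge, or at its end if there is none. Up to this point the machine is sound, by Lemma 1(1). Each selection leaves a red word in the class of the selected word, namely that word or its partner in the merge. By Lemma 1(1) again, no word of that class is promoted afterwards. Hence

> *every red word is the first selected word of its class.*

So the red words are pairwise inequivalent, and $R\subseteq S$. In case (a) this inclusion is the hypothesis. In case (b) it holds because $R$ is prefix closed and has at most $n$ words.

A wrong merge would now involve an inequivalent pair of $S\times S\Sigma$, which Lemma 1(2) forbids. The run has therefore ended.

The map $h$ is injective, because all states are red. No transition is missing, because $R\Sigma\subseteq Pr(D)$, so every word reaches a state and $h$ is onto. Finally, a red word has output 1 exactly when it is in $L$, by soundness and $R\cap L\subseteq D$. Thus $h$ is an isomorphism. ∎

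**Corollary 1.**

1. *Let $S$ be a prefix closed minimal set of test states, and suppose that each word of $S$ is selected before any other word of its class. Then every sample complete for $S$ is characteristic for GRBM. This includes $D_+(S)\cup D_-(S)$ and the sample of size (1).*
2. *With no condition on the order, the set of all words of length less than $2n$ is characteristic for GRBM. So GRBM identifies the regular languages in the limit.*

*Proof.* Part 1 is case (a). Part 2 is case (b), since by Moore's bound this sample is complete for the set of words of length less than $n$. ∎

Part 1 is Proposition 3 of [3]. The next example, which the proofs do not use, shows that the exponential size in part 2 cannot be avoided. The languages are those of Example 1 of [3].

*Example 1.* Let $L$ consist of the words over $\{a,b\}$ of length at least $m\geq2$, so that $n=m+1$. If $D$ has fewer than $2^{m-1}$ words, some word $w$ of length $m-1$ is not in $Pr(D)$. On input $D\cup\{w\}$, select the successive prefixes of $w$ until a merge occurs. This happens at $w$ at the latest, since $w$ is a leaf with output 0 and can be merged with $\lambda$. The prefixes of $w$ are pairwise inequivalent, so the merge is wrong and the output does not accept $L$.

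## 5 The Blue-Fringe EDSM Algorithm is a Special Case

Fix a total order on $\Sigma^*$. Each step of Blue-Fringe EDSM is as follows. If some blue word cannot be consistently merged with any red word, the least such word is promoted. Otherwise, a consistent red-blue merge of highest score is performed. Either action is an iteration of Algorithm 1, so every run of Blue-Fringe EDSM is a run of *GRBM*.

In [3] the order is the canonical one, by length and then alphabetically. Any order will do.

**Proposition 2.** *For every fixed order and every score, Blue-Fringe EDSM has a characteristic set of at most $2kn^2$ words, each of length less than $2n$.*

*Proof.* Let $s_1=\lambda$. As long as one exists, let $s_{i+1}$ be the least word of $\{s_1,\dots,s_i\}\Sigma$ that is equivalent to none of $s_1,\dots,s_i$. This process stops only when the classes found are closed under the transitions of $\mathcal A$. So it yields a prefix closed minimal set of test states $S=\{s_1,\dots,s_n\}$.

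Let $D$ be any sample complete for $S$. Suppose that no merge has been made and that $R=\{s_1,\dots,s_i\}$ with $i<n$. The blue words are then those of $R\Sigma-R$. By Lemma 1, a blue word can be consistently merged with a red one exactly when they are equivalent. So the next step promotes $s_{i+1}$.

The run therefore begins by selecting the words of $S$, and Proposition 1(a) applies. The size is given by (1). ∎

This proves Proposition 2 of [3]. It also covers the very sample used there, because in the canonical order $s_{i+1}$ is the least word outside $[s_1]\cup\dots\cup[s_i]$, and so the least of its class. Indeed, let $ya$ be that least word, with $a\in\Sigma$. Then $y\in[s_j]$ for some $j\le i$, and $s_j\le y$ by induction. Minimality gives $ya=s_ja$, and hence $ya=s_{i+1}$.

## 6 Conclusions

Whatever the sample, a red-blue algorithm keeps the first word that it selects in each class and no other, until it makes a wrong merge. A characteristic set only has to prevent that first mistake and to exhibit the transitions and final states. The conditional and unconditional convergence of *GRBM*, and the polynomial characteristic set of Blue-Fringe EDSM, correspond to three ways of knowing in advance where those first words lie.

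## References

1. Bohn, L., Löding, C.: Constructing deterministic parity automata from positive and negative examples. TheoretiCS 3 (2024). arXiv:2302.11043
2. García, P., López, D., Vázquez de Parga, M.: Polynomial characteristic sets for DFA identification. Theoretical Computer Science 448, 41–46 (2012)
3. García, P., Vázquez de Parga, M., López, D., Ruiz, J.: Learning automata teams. In: ICGI 2010. LNCS (LNAI), vol. 6339. Springer (2010)
4. Gold, E.M.: Language identification in the limit. Information and Control 10, 447–474 (1967)
5. Gold, E.M.: Complexity of automaton identification from given data. Information and Control 37, 302–320 (1978)
6. Habermehl, P., Loulergue, E.: Passive learning of symbolic automata over monotonic algebras. arXiv:2606.06050 (2026)
7. de la Higuera, C., Oncina, J., Vidal, E.: Identification of DFA: data-dependent versus data-independent algorithms. In: ICGI 1996. LNCS (LNAI), vol. 1147, pp. 313–325. Springer (1996)
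8. Lang, K.J., Pearlmutter, B.A., Price, R.A.: Results of the Abbadingo One DFA learning competition and a new evidence-driven state merging algorithm. In: ICGI 1998. LNCS (LNAI), vol. 1433, pp. 1–12. Springer (1998)
9. Löding, C., Walukiewicz, I.: Minimal history-deterministic co-Büchi automata: congruences and passive learning. arXiv:2505.14304 (2025)
10. Moore, E.F.: Gedanken-experiments on sequential machines. In: Automata Studies, pp. 129–153. Princeton University Press (1956)
11. Oncina, J., García, P.: Inferring regular languages in polynomial updated time. In: Pattern Recognition and Image Analysis. World Scientific (1992)
12. Trakhtenbrot, B.A., Barzdin, Ya.M.: Finite Automata: Behavior and Synthesis. North-Holland (1973)
13. Vaandrager, F., Garhewal, B., Rot, J., Wißmann, T.: A new approach for active automata learning based on apartness. In: TACAS 2022. arXiv:2107.05419
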